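# The Completeness Threshold of the Multi-Orbit Skew Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many features a graph must carry for the Multi-Orbit Skew Spectrum of Bellante, Plávala and Luongo (2025) to identify it. For directed graphs with $n$ nodes, $d$ edge features and $p$ node features, the threshold is the ellipse $(p+3d)^2+d^2=n^2$, up to a factor $1+o(1)$. Inside it, almost every graph shares all its polynomial invariants of degree at most three with a continuum of non-isomorphic graphs. Outside it, the spectrum determines almost every graph. We also find the thresholds for undirected graphs and for the reduced spectrum. The reduced spectrum is suboptimal, but no invariant of degree three improves its threshold by more than 7.5%.

## 1. Introduction

The Skew Spectrum of Kondor and Borgwardt (2008) describes a graph by a bounded number of cubic polynomials, so it cannot identify large weighted graphs. Bellante et al. (2025) extend it to attributed and multilayer graphs. They treat each feature as an *orbit* and add interference terms between orbits.

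The input grows linearly with the number of orbits, whereas the Multi-Orbit Skew Spectrum grows cubically. With enough features, correlations of order three might therefore determine the whole graph. Bellante et al. show by examples that interference adds expressivity, and they introduce a reduced version that is cheaper to compute. Two questions remain.

> *How many orbits make the Skew Spectrum complete on typical inputs?*
>
> *How much could any other invariant of the same order improve on the reduced spectrum?*

We answer both with sharp constants.

1. *A lower bound.* We bound the size of the graphs that invariants of degree three can identify. The bound is stronger than a count of spectrum entries.
2. *A matching completeness theorem.* The Multi-Orbit Skew Spectrum attains this bound asymptotically, for every mix of node and edge features.
3. *The price of reduction.* We find the corresponding threshold for the reduced spectrum. For example, directed multilayer graphs need about $n/\sqrt{10}$ layers with the full spectrum and $n\sqrt{3/26}$ with the reduced one.

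## 2. Background

**Notation.** Throughout, $n\ge5$. Juxtaposition of vectors, as in $y^2\delta$, is the symmetric tensor product. A property is *generic* if it holds outside a proper algebraic subset.

### 2.1 Attributed graphs

A graph $A$ has edge features $x_{uv}\in\mathbb R^d$ for $u\ne v$ and node features $t_u\in\mathbb R^p$, where $d\ge1$ and $p\ge0$. It is undirected if $x_{uv}=x_{vu}$. We collect the data of a pair in a vector $y_{uv}\in\mathbb R^m$:

- for directed graphs, $y_{uv}=(x_{uv},x_{vu})$ and $m=2d$;
- for undirected graphs, $y_{uv}=x_{uv}$ and $m=d$.

Then $y_{vu}=Jy_{uv}$, where $J$ swaps the two halves in the first case and is the identity in the second. Put $y_{uu}=0$ and

$$z_u=\Big(\sum_v y_{uv},\,t_u\Big)\in\mathbb R^\ell,\qquad \ell=m+p .$$

The space of graphs has dimension $m\binom n2+pn$. An invariant is *generically complete* if, for Lebesgue-almost every $A$, every graph $B$ with the same invariant is a relabeling of $A$. No genericity is assumed of $B$.

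### 2.2 The full and reduced spectra

Each feature gives a zero-diagonal matrix $X^i$, whose $(u,v)$ entry is a coordinate of $x_{uv}$ or of $t_u$. Set $f_i(\sigma)=X^i_{\sigma(n),\sigma(n-1)}$ for $\sigma\in\mathbb S_n$. The *full spectrum* is the Fourier transform in $g'$ of the correlations

$$\frac1{n!}\sum_\sigma f_i(\sigma)f_j(\sigma g)f_k(\sigma g'). \tag{1}$$

The *reduced spectrum*, computed by Algorithm 1 of Bellante et al. at order three, replaces $f_j(\sigma g)$ by the average of $f_j(\sigma hg)$ over $h\in\mathbb S_{n-2}$.

We express both through the tensors

$$S_j=\sum_u z_u^j,\qquad G=\sum_{u,v}y_{uv}^2,\qquad T=\sum_{u,v}y_{uv}^3,$$

$$P=\sum_{u,v}z_u\otimes y_{uv}\otimes z_v,\qquad Q=\sum_{u,v}z_u\otimes y_{uv}^2,\qquad \Delta=\sum_{u,v,w}y_{uv}\otimes y_{vw}\otimes y_{wu}.$$

For the reduced spectrum let $\Phi=(S_1,S_2,S_3,G,P,Q,T)$. For the full spectrum, append $\Delta$.

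**Lemma 2.1 (Moment form).** *Each spectrum is a polynomial function of its $\Phi$. Conversely, if $S_1(A)\neq0$ and $B$ has the same spectrum as $A$, then $\Phi(B)=\Phi(A)$. Every invariant polynomial of degree at most three is a polynomial in the full $\Phi$.*

*Proof.* The Fourier transform is invertible, so we work with correlations.

In the reduced case, the first two factors are unchanged by $\sigma\mapsto\sigma h$. We may therefore average the third factor over $\mathbb S_{n-2}$ too. The seven averaging operators span the same space as the maps sending $X$ to $X_{uv}$, to $X_{vu}$, to a row or column sum at $u$ or $v$, and to the total sum. Thus the reduced spectrum is linearly equivalent to the sums $\sum_{u\ne v}abc$. Here $a$ is a coordinate of $x_{uv}$ or $t_u$, and $b,c$ are coordinates of $y_{uv},z_u,z_v$ or $S_1$.

Each such sum is a polynomial in $\Phi$. Among them we find $P,Q,T,S_3$, together with $S_1^3$, $S_1\otimes S_2$ and $S_1\otimes G$. Over the reals, the last three determine $S_1,S_2,G$ when $S_1\ne0$.

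The correlations (1) are the group averages of all cubic monomials. They therefore span all homogeneous cubic invariants, including $\Delta$ and the reduced spectrum.

Finally, the average of a monomial is a sum over distinct nodes. By inclusion–exclusion it is a combination of unrestricted sums, and these factor over connected patterns. A connected pattern with at most three edge or node factors gives a coordinate of $S_j,G,P,Q,T$ or $\Delta$. ∎

The reduction therefore discards exactly the triangles.

## 3. The completeness threshold

Let $\tau=1/12$ for directed graphs and $\tau=1/6$ for undirected graphs. Let $\kappa=2\tau$ for the reduced spectrum and $\kappa=2\tau+1/3$ for the full one. Define

$$R=\sqrt{\ell^2+\ell m+\kappa m^2}.$$

| $R^2$ | Full spectrum | Reduced spectrum |
|---|---|---|
| Directed | $(p+3d)^2+d^2$ | $(p+3d)^2-\frac13d^2$ |
| Undirected | $(p+\frac32d)^2+\frac5{12}d^2$ | $(p+\frac32d)^2+\frac1{12}d^2$ |

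**Theorem 3.1 (Threshold).** *The following hold in each of the four cases.*

**(a)** *If $R\le n-5$, almost every graph shares its spectrum with a continuum of pairwise non-isomorphic graphs. In the full case, these graphs share all invariant polynomials of degree at most three.*

**(b)** *For every $\varepsilon>0$ there is $n_0(\varepsilon)$ such that the spectrum is generically complete whenever $n\ge n_0(\varepsilon)$ and $R\ge(1+\varepsilon)n$.*

Since $\ell\ge m$, the ratio of the full threshold to the reduced one is at most $\sqrt{15/13}<1.075$. Equality holds for directed graphs without node features.

**Intuition.** The tensors $S_j$ have many entries, but they depend only on the $n$ vectors $z_u$. Nearly all information about the edges must come from $P,Q,T,\Delta$. Dividing their dimensions by $m$ suggests that they can determine $\ell^2/2$, $\ell m/2$, $\tau m^2$ and $m^2/6$ pairs, respectively. Section 4 achieves these four capacities simultaneously.

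*Proof of Theorem 3.1(a).* The differential of $(S_1,S_2,S_3)$ has rank at most $\ell n$, and $G$ has at most $m^2$ entries. By their symmetries, $P,Q,T,\Delta$ lie in spaces of dimension at most

$$\tfrac12m\ell(\ell+1),\qquad \tfrac12\ell m(m+1),\qquad \tau m(m+1)(m+2),\qquad \tfrac16m(m+1)(m+2).$$

For directed $T$, we use that $T$ is fixed by $J$, which has trace zero on cubic forms. For $\Delta$, permuting the three indices in an eigenbasis of $J$ changes an entry at most by a sign.

If the differential of $\Phi$ is injective somewhere, the sum of the relevant bounds is at least $m\binom n2+pn$. Since $m\le\ell\le R$ and $\kappa\le2/3$, this gives

$$n(n-3)\le R^2+2\ell+(2+3\kappa)m+2\kappa\le R^2+6R+2.$$

The inequality fails when $n\ge R+5$. The rank is locally constant at almost every point, so the fiber through such a point contains a curve. Each isomorphism class is finite, and Lemma 2.1 completes the proof. ∎

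## 4. Local completeness

**Proposition 4.1 (Injective differential).** *Fix $\varepsilon>0$ and $C\geq1$. Suppose that $6\mid d$, $\ell\le Cm$, $R\ge(1+\varepsilon)n$, and $n$ is sufficiently large. Then the differential of $\Phi$ is generically injective.*

We work over $\mathbb C$, since a polynomial matrix that is injective at one complex point is injective at almost every real point. Implied constants depend on $\varepsilon$ and $C$. Note that $R\le2\ell$, so $m\to\infty$ with $n$.

The tensor $T$ is handled by the following lemma, proved in Appendix A.

**Lemma 4.2 (Sums of cubes).** *If $N<\tau m^2-2m$, the differential of*

$$(y_1,\dots,y_N)\mapsto\sum_i\big(y_i^3+(Jy_i)^3\big)$$

*is generically injective.*

### 4.1 Freezing the node vectors

Write $z_u=(z'_u,z''_u)$, where $z'_u$ consists of $\sum_vx_{uv}$ and $t_u$. The vectors $z'_u$ can be prescribed freely, and their dimension is $d+p\ge n/4$.

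A variation that annihilates $S_3$ satisfies $\sum_u z_u^2\,\delta z_u=0$. Lemma 4.2, applied in dimension $d+p$ with $J$ the identity, gives $\delta z'_u=0$. It also shows that the squares $(z'_u)^2$ are independent. The mixed component $\sum_u(z_u')^2\otimes\delta z''_u=0$ then gives $\delta z''_u=0$.

At a generic graph, a kernel vector therefore fixes every $z_u$, and in particular every $t_u$. Its edge variations $\delta_{uv}$ satisfy $\delta_{vu}=J\delta_{uv}$ and

$$\sum_{u,v}z_u\otimes\delta_{uv}\otimes z_v=0,\tag{P}$$

$$\sum_{u,v}z_u\otimes y_{uv}\delta_{uv}=0,\tag{Q}$$

$$\sum_{u,v}y_{uv}^2\delta_{uv}=0.\tag{T}$$

In the full case they also satisfy

$$\operatorname{cyc}\sum_{u,v,w}y_{wu}\otimes\delta_{uv}\otimes y_{vw}=0,\tag{$\Delta$}$$

where $\operatorname{cyc}$ sums the three cyclic shifts.

It suffices to find one graph at which these linear equations force $\delta=0$. We divide the unordered pairs into classes, one for each equation. The node set will be adjusted to size $n$ at the end.

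### 4.2 Paths and double edges

Let $q$ be the largest prime not exceeding $m$, so $q=(1-o(1))m$. Put

$$n_1=\big\lfloor\sqrt{\ell^2+\ell q}\big\rfloor,\qquad D=n_1-\ell<q/2.$$

Take *base nodes* $1,\dots,n_1$. A pair of base nodes $u<v$ is a *P-pair* if $v-u>D$. Node $u$ is the smaller end of $\max(\ell-u,0)$ P-pairs, so there are $\binom\ell2$ of them. The other base pairs form a *band* of $\ell q/2-O(m)$ pairs.

**Lemma 4.3 (Paths).** *If the $z_u$ on the base nodes are generic, (P) has no nonzero solution supported on P-pairs.*

*Proof.* Let $u$ be the largest node that is the smaller end of a pair with nonzero variation. Project both outer factors of (P) modulo $z_1,\dots,z_{u-1}$. Only pairs with smaller end $u$ survive.

The quotient has dimension $\ell-u+1$. The images of $z_u$ and of the vectors at its $\ell-u$ later neighbors are independent there. Hence all the surviving variations vanish, a contradiction. ∎

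**Lemma 4.4 (Double edges).** *The band contains $\ell m/2-o(m^2)$ pairs, called Q-pairs, with vectors $y^*_{uv}$ having the following property. If the $z_u$ on the base nodes are generic, (Q) with $y=y^*$ has no nonzero solution supported on Q-pairs.*

*Proof.* Choose a uniformly random permutation $\pi$ of $\mathbb Z_q$. Label node $u$ by $a_u=\pi(u\bmod q)$, and color the band pair $\{u,v\}$ by $a_u+a_v$. Since $2D<q$, a node and its band neighbors all have distinct labels. In particular, every color class is a matching.

*Any two color classes form a forest.* A cycle in colors $c\ne c'$ would alternate between them, and every two steps would change the label by $c'-c$. As $q$ is prime, some node of the cycle would have label $c/2$. Its neighbor in color $c$ would have the same label, which is impossible.

*The classes are nearly equal.* Each has expected size $\ell/2-O(1)$. Transposing two values of $\pi$ relabels $O(1)$ nodes, so it changes a class size by $O(1)$. By the bounded-differences inequality for permutations (Maurey, 1979), such a function has standard deviation $O(\sqrt q)$. For some $\pi$, deleting $O(m^{3/2})$ pairs therefore leaves at most $\ell/2$ in every class. The remaining pairs are the Q-pairs.

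Choose a basis of $\mathbb C^m$ with $Je_j=\epsilon_je_j$ and $\epsilon_j=\pm1$. Identify the colors with $q$ of its indices. Set $y^*_{uv}=e_c$ if $u<v$ and the pair has color $c$.

The coefficient of $e_ce_j$ in (Q) is a linear combination of the vectors

$$z_u+\epsilon_c\epsilon_jz_v,\qquad\{u,v\}\text{ of color }c\text{ or }j.\tag{2}$$

A pair of color $c$ contributes the $j$-th coordinate of its variation, and a pair of color $j$ contributes the $c$-th. These pairs form a forest with at most $\ell$ edges. Signed incidence vectors of a forest are independent, and a generic linear map to $\mathbb C^\ell$ preserves the independence of at most $\ell$ vectors. So the vectors (2) are independent. Varying $c$ and $j$ gives $\delta=0$. ∎

### 4.3 Triangles

This subsection concerns only the full spectrum. We use a few *hub* nodes to control the coefficients of $(\Delta)$. The problem then splits into pieces of bounded size, which are covered by the next lemma, proved in Appendix B.

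**Lemma 4.5 (Three subspaces).** *Let $Y_{12},Y_{23},Y_{13}$ and $Y$ be generic $12$-dimensional subspaces of $\mathbb C^6\otimes\mathbb C^6$.*

1. *The three spaces $Y_{ij}\otimes\mathbb C^6$, with $Y_{ij}$ placed in factors $i,j$, are independent in $(\mathbb C^6)^{\otimes3}$.*
2. *The space $Y\otimes\mathbb C^6$ intersects its image under the swap of the last two factors only in $0$.*

Let $L=m/6$. Split $\mathbb C^m$ into six-dimensional blocks $E_1,\dots,E_L$, on each of which $J$ is $1$ or $-1$. Consider an array with $m$ rows $(i,I)\in[6]\times[L]$ and $L$ columns $K\in[L]$.

Add $g=\lceil m^2/(5n_1)\rceil$ *row nodes*. Cut the array into $s=\lceil m/g\rceil=O(1)$ strips of at most $g$ rows. In each strip, assign the rows to distinct row nodes. Assign its columns to $L$ base nodes, using disjoint sets for different strips. This is possible because

$$sL\le(5n_1+m)/6\le n_1.$$

Distinct cells now correspond to distinct pairs. The *Δ-pairs* are the cells with $I\ne K$, and there are $m^2/6-m$ of them. Finally, add $H=36s+1$ hubs.

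**Lemma 4.6 (Triangles).** *Prescribe $z_u$ at all non-hubs. There is a graph with these vectors, with $y$ supported on pairs joining a hub to a non-hub, such that every solution of (P) and $(\Delta)$ supported on P- and Δ-pairs vanishes on the Δ-pairs.*

*Proof.* Write $b_u^h=y_{uh}$ for a hub $h$. Equation $(\Delta)$ becomes

$$\operatorname{cyc}\sum_{u,v}\sum_hJb^h_u\otimes\delta_{uv}\otimes b_v^h=0.$$

This expression is unchanged by an orthogonal change of basis in the index $h$. Choose one for which the first new vector is $H^{-1/2}\sum_hy_{uh}$. This vector is prescribed by $z_u$, and its contribution vanishes by (P). The other $36s$ vectors at each node are free. From now on $h$ ranges over these, and we put

$$W_{uv}=\sum_hJb_u^h\otimes b_v^h.$$

Let $f,f'$ be vector-valued functions on the nodes with disjoint supports. The two choices $b=(f+f')/\sqrt2$ and $b=\sqrt{-1}\,(f-f')/\sqrt2$ together contribute

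$$Jf_u\otimes f'_v+Jf'_u\otimes f_v$$

to $W_{uv}$. This vanishes unless the pair joins the two supports. Using $18$ such couples for each strip, we obtain $W=0$ on all P-pairs. On the cell $((i,I),K)$ we obtain

$$W=\sum_{c=1}^{18}\alpha_{i,I,c}\otimes\beta_{K,c},\tag{3}$$

with free parameters $\alpha_{i,I,c}\in E_I$ and $\beta_{K,c}\in E_K$.

Each unordered pair of blocks $\{I,K\}$ has twelve cells. After transposing six of their tensors, let $Y_{IK}\subseteq E_I\otimes E_K$ be the span.

For any three blocks, (3) can realize arbitrary tensors on all the cells between them. To see this, reserve six values of $c$ for each column block $K$. Let $\beta_{K,c}$ run through a basis on those values and vanish on the others, and then choose the $\alpha$'s. Hence, for generic parameters, each set of twelve tensors is independent and Lemma 4.5 applies to every pair and triple of blocks.

Now decompose each variation into blocks. Because $J$ is scalar on blocks, the two orientations of a pair together contribute the symmetrization or antisymmetrization of $W\otimes\delta$. The equation splits according to the multiset of the three blocks involved.

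- For three distinct blocks, it is a relation among the three spaces of Lemma 4.5(1).
- For $\{I,K,K\}$, it has the form $\xi\pm\xi^{(23)}=0$ with $\xi\in Y_{IK}\otimes E_K$, where $(23)$ swaps the last two factors. Lemma 4.5(2) gives $\xi=0$.

All components of the variations on Δ-pairs therefore vanish. ∎

### 4.4 Combining the four classes

*Proof of Proposition 4.1.* In the reduced case take $g=0$, $H=1$ and no Δ-pairs. In both cases, add nodes until there are $n_2=\max(n,n_1+g+H)$. Call every pair not yet assigned a *T-pair*.

We claim that $n_2^2\le R^2-\eta m^2$ for a constant $\eta>0$. For $n$, this follows from $R\ge(1+\varepsilon)n$ and $R\geq m$. In the full case,

$$(n_1+g+H)^2\le\ell^2+\ell m+\big(\tfrac25+\tfrac1{25}\big)m^2+O(m),$$

and $\frac25+\frac1{25}<\frac12\le\kappa$. In the reduced case the $m^2$ term is absent and $\kappa\ge\frac16$. This proves the claim.

Subtracting the P-, Q- and Δ-pairs from $\binom{n_2}2$ leaves at most $(\tau-\eta/2+o(1))m^2$ T-pairs, so Lemma 4.2 applies to them. Delete non-hubs until exactly $n$ nodes remain. All the independence statements persist for the remaining pairs.

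Let $\mathcal A$ be the linear space of graphs with $y=0$ on P- and Δ-pairs. On $\mathcal A$, equations (Q) and (T) involve only variations on Q- and T-pairs. It is thus enough to establish two conditions:

1. (Q) and (T) force those variations to vanish.
2. (P), together with $(\Delta)$ in the full case, has no nonzero solution supported on P- and Δ-pairs.

Both conditions are Zariski open in $\mathcal A$, so we may verify them at different points.

For the first, choose the node features and the vectors on T-pairs generically. Put $y=\lambda y^*$ on Q-pairs, and write their variations as $\delta'/\lambda$. The rescaled system is polynomial in $\lambda$. At $\lambda=0$, equation (T) involves only T-pairs, and their variations vanish by Lemma 4.2. The vectors $z_u$ on base nodes are generic, because all pairs containing a hub are T-pairs. Lemma 4.4 now gives $\delta'=0$. Injectivity persists for small $\lambda\neq0$.

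For the second, prescribe generic $z_u$ on the non-hubs. In the full case, Lemma 4.6 removes the variations on Δ-pairs. In either case, Lemma 4.3 then removes those on P-pairs. ∎

## 5. From local to global completeness

An injective differential leaves finitely many candidates for a generic graph. One more edge feature eliminates the incorrect ones.

**Proposition 5.1 (One more orbit).** *Suppose the differential of $\Phi$ is generically injective with $d_0\ge1$ edge features and $p$ node features. Then the spectrum is generically complete with $d$ edge features and $p$ node features, for every $d>d_0$.*

*Proof.* Let $A_0$ consist of the node features and the first $d_0$ edge features. By the theorem on fiber dimensions, almost every $A_0$ has a finite fiber under $\Phi$. Fix such an $A_0$ at which the differential is injective.

For an additional edge feature $X$, let $\Lambda_{A_0}(X)$ list the coordinates of $\Phi(A_0,X)$ that are linear in $X$. Varying the first edge feature of $A_0$ in direction $X$ gives derivatives that are sums of these coordinates. Hence $\Lambda_{A_0}$ is injective.

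Fix $B_0$ in the fiber of $A_0$. There is a linear map $M$ such that

$$\Phi(A_0,X)=\Phi(B_0,X')\tag{4}$$

implies $X=MX'$: compose $\Lambda_{B_0}$ with a left inverse of $\Lambda_{A_0}$. Suppose (4) is solvable for a set of $X$ of positive measure. Then $M$ is invertible, and $\Phi(A_0,MX')=\Phi(B_0,X')$ is a polynomial identity.

In particular, $M$ preserves the sum of the cubes of the entries. The Hessian determinant of this form is a multiple of the product of the entries, so $M$ is a monomial matrix. Its nonzero entries are real cube roots of $1$. Thus $M$ permutes the pairs.

The map $M$ also preserves the sum of squared row sums and the sum of squared column sums.

- In the directed case, it therefore preserves having a common tail and having a common head. It has the form $(u,v)\mapsto(\sigma u,\sigma'v)$, and $\sigma=\sigma'$ because it never produces a loop.
- In the undirected case, it preserves intersection of pairs. For $n\ge5$, every intersecting family of $n-1$ pairs is a star, so $M$ permutes the stars.

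In both cases $M$ is a relabeling of the nodes. After relabeling $B_0$, we have $\Phi(A_0,X)=\Phi(B_0,X)$ for all $X$. The coordinates $\sum_{u\ne v} X_{uv}x_{uv}$ of $G$ and $\sum_{u\ne v} X_{uv}t_u$ of $S_2$ then give $B_0=A_0$.

The fiber is finite. So for almost every $X$, equation (4) forces $B_0$ to be a relabeling of $A_0$. Once these are aligned, the injectivity of $\Lambda_{A_0}$ determines every remaining edge feature. Fubini's theorem and Lemma 2.1 finish the proof. ∎

*Proof of Theorem 3.1(b).* Suppose first that $p\ge n$. Generic vectors $t_u$ are independent, and the sum of the cubes of $n$ independent real vectors has a unique decomposition into $n$ cubes (Kruskal, 1977). Thus $S_3$ determines the $t_u$ up to order. The subtensor $\sum t_u\otimes x_{uv}\otimes t_v$ of $P$ then determines the edges.

Suppose now that $p<n$. Since $R\le\ell+m=p+2m$, we have $m>\varepsilon n/2$. Let $d_0$ be the largest multiple of six smaller than $d$. Replacing $d$ by $d_0$ changes $R$ by $O(1)$, and leaves $\ell/m$ bounded in terms of $\varepsilon$. Proposition 4.1 applies with $\varepsilon/2$, and Proposition 5.1 gives the result. ∎

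## 6. Relationship to orbit recovery and tensor decomposition

**Completeness of invariants.** Triple correlations determine generic functions on a finite group (Kakarala, 1992). That result assumes invertible Fourier coefficients, which graph functions lack. Bandeira et al. (2023) develop the Jacobian approach to generic orbit recovery, on which our argument builds. Dym and Gortler (2022) give generically separating graph invariants, without restricting to cubic polynomials. For worst-case weighted graphs, Hordan et al. (2026) prove that degree $\Omega(n^2)$ is necessary. To our knowledge, the number of features needed for generic completeness at degree three was not known.

**Tensor decomposition.** The theorems of Alexander and Hirschowitz (1995) and Chiantini et al. (2017) recover the multiset of directed edge features from $\sum x_{uv}^3$ once $d\ge(\sqrt6+o(1))n$. Theorem 3.1 recovers the whole graph with about $7.7$ times fewer features. Those theorems concern sums of independently chosen terms. The terms of $P$, $Q$ and $\Delta$ share nodes and edges, which is the difficulty addressed in Section 4.

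**Borrowed ideas.** Appendix A uses the stationarity argument of Ådlandsvik (1987), in the equivariant form of Blomenhofer and Casarotti (2023). Coloring by sums modulo a prime is a classical source of acyclic edge colorings (see Alon et al., 2001). Proposition 5.1 parallels the passage from non-defectivity to identifiability in Massarenti and Mella (2024).

## 7. Conclusion

The Multi-Orbit Skew Spectrum identifies almost all graphs with up to about $R$ nodes, and no invariant of degree three goes further. The reduced spectrum attains at least 93% of this range.

**Future directions.** (1) The lower bound has an additive constant error, while the completeness theorem loses a factor $1+o(1)$. We do not know whether the transition has bounded width. (2) The proof gives no efficient reconstruction algorithm near the threshold. (3) The sharp thresholds for $k$-Spectra with $k\ge4$ remain open.

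## Appendix A. Sums of cubes

Let $\phi:\mathbb C^m\to V$ be a polynomial map, equivariant under a group acting linearly on both spaces. Let $U_i$ be the image of its differential at a generic point $y_i$, and put $a(N)=\dim(U_1+\dots+U_N)$.

**Lemma A.1 (Stationarity).** *If $a(N)<Na(1)$, then a generic sum $U_1+\dots+U_{N+m}$ contains a nonzero submodule of $V$.*

*Proof.* The dimension $c(M)$ of $U_0\cap(U_1+\dots+U_M)$ is nondecreasing, at most $m$, and positive at $M=N-1$. Hence $c(M)=c(M+1)>0$ for some $M\le N+m$.

For this $M$, adding one generic summand and removing another leaves the intersection unchanged. After $M$ exchanges,

$$U_0\cap(U_1+\dots+U_M)=U_0\cap(U_{M+1}+\dots+U_{2M}).$$

Fixing $y_0,\dots,y_M$, we obtain a nonzero vector that lies in a generic sum of $M$ images. The vectors with this property form a subspace, which is invariant under the group. ∎

If $V$ is irreducible, it follows that

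$$a(N)\ge\min\{Na(1),\ \dim V-m^2\}.\tag{5}$$

*Proof of Lemma 4.2.* Take $\phi(y)=y^3+(Jy)^3$, for which $a(1)=m$. Suppose that $a(N)<Nm$, and put $M=N+m$.

In the undirected case, $V=\operatorname{Sym}^3\mathbb C^m$ is irreducible under $GL_m$. Lemma A.1 gives $mM\ge m^3/6$, so $N\ge m^2/6-m$.

In the directed case, write $y=y_++y_-$ in the two eigenspaces of $J$. Then $\phi(y)=2y_+^3+6y_+y_-^2$. Under $GL_d\times GL_d$, the target is the sum of the non-isomorphic irreducible modules

$$V_1=\operatorname{Sym}^3\mathbb C^d,\qquad V_2=\mathbb C^d\otimes\operatorname{Sym}^2\mathbb C^d.$$

Their dimensions are at least $d^3/6$ and $d^3/2$. The two components of $\phi$ have generic differential ranks $d$ and $2d-1$.

By Lemma A.1, a sum of $M$ generic images contains $V_1$ or $V_2$. Applying (5) to the other component gives, respectively,

$$2dM\ge\tfrac16d^3+\min\{(2d-1)M,\ \tfrac12d^3-4d^2\}$$

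or

$$2dM\ge\tfrac12d^3+\min\{dM,\ \tfrac16d^3-4d^2\}.$$

Either inequality implies $M\ge d^2/3-2d$. Hence $N\ge m^2/12-2m$. ∎

## Appendix B. Three subspaces

*Proof of Lemma 4.5.* Both properties are Zariski open, so it suffices to give examples. We construct three-dimensional subspaces of $\mathbb C^3\otimes\mathbb C^3$ with the analogous properties. Tensoring them with $\mathbb C^2\otimes\mathbb C^2$ gives the lemma.

Index a basis of $\mathbb C^3$ by $\mathbb Z_3$. For a generic $3\times3$ array $\alpha$, put

$$Y(\alpha)=\operatorname{span}\Big\{\sum_{i+j=r}\alpha_{ij}\,e_i\otimes e_j:\ r\in\mathbb Z_3\Big\}.$$

All the spaces involved are graded. We may therefore fix $r$ and work in the nine-dimensional component spanned by the $e_i\otimes e_j\otimes e_k$ with $i+j+k=r$.

For (1), use three independent arrays. Each of the three spaces contributes three vectors to this component. The resulting $9\times9$ matrix has three nonzero entries in every row and column, and these entries are distinct indeterminates. A regular bipartite graph has a perfect matching, so the determinant is nonzero.

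For (2), a tensor in the intersection has entries $\alpha_{ij}\lambda_k=\alpha_{ik}\mu_j$ for some $\lambda,\mu\in\mathbb C^3$. Taking $j=k$ gives $\lambda=\mu$. Taking $(j,k)=(0,1),(1,2),(2,0)$ gives

$$\alpha_{r-1,0}\lambda_1=\alpha_{r-1,1}\lambda_0,\qquad \alpha_{r,1}\lambda_2=\alpha_{r,2}\lambda_1,\qquad \alpha_{r-2,2}\lambda_0=\alpha_{r-2,0}\lambda_2.$$

The six coefficients are distinct indeterminates, so $\lambda=0$. ∎
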